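# Channel Connectivity and the Price of Exact Clearing in Differentially Private Energy Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract**—An energy sharing market must balance supply and demand exactly, but differentially private prices leave an imbalance. We ask how much welfare is lost when the market has to clear exactly and stay $(\epsilon,\delta)$-differentially private against an honest-but-curious multi-antenna base station that colludes with $k\ge1$ prosumers. We consider $I$ prosumers trading over $m$ time slots, with concave Lipschitz values, curtailable trades and private capacity limits. They communicate over a Gaussian uplink and an error-free broadcast, share no secrets, and may use protocols of any finite length. We take $\epsilon\le1$ and $\delta\le1/(100I)$. Join two prosumers when their channel vectors are not orthogonal. Partition this graph into groups that no $k$ prosumers can separate, and charge each group the smaller of its size and $n=k+\sqrt{mk}/\epsilon$. For every channel matrix, the least total charge gives the minimax loss per slot, up to logarithmic factors and a factor of 15 in the coalition size. Three consequences have no gap in the coalition size. The worst channel with $N_r$ antennas loses $\tilde\Theta(\min\{I,N_rn\})$ per slot. Almost every fading channel loses $\tilde\Theta(\min\{I,n\})$. Under orthogonal access, no prosumer can trade with probability above $5\delta$.

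## I. Introduction

Energy sharing lets prosumers with generation, storage and flexible load trade through a platform. Their bids reveal household behavior, and the platform that collects them may be curious. Gu, Weng, and Chen [1] recently proposed to design the market and its wireless uplink together. Bids are aggregated over the air (OTA) at a multiple-input multiple-output (MIMO) base station (BS) and perturbed to obtain differential privacy (DP). Their experiments show that superposition and channel noise both help.

This leaves open how much the channel can help. There is also a physical obstacle. Best responses to a noisy price need not sum to zero, and an isolated community has no outside party to cover the difference. If the trades do sum to zero, each prosumer's trade is determined by those of the others, so power balance itself leaks information.

This paper determines the cost of reconciling exact clearing with privacy, over all protocols and for each channel, up to the factors stated in Theorem 1. We allow the BS to collude with prosumers, a threat that [1] leaves for future work.

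### A. Related Work

*1) Private Market Clearing:* Hsu et al. [2] solve separable convex programs under joint DP and satisfy the coupling constraints approximately. In the call auctions of Diana et al. [3], the operator holds a residual inventory, which they note is unavoidable under joint DP. Kannan et al. [4] obtain exact barter exchange that is private against any single participant, by selecting traders at random to match noisy counts. They propose privacy against coalitions as an open direction. *These mechanisms all use a trusted operator.*

*2) Private Over-the-Air Aggregation:* Liu, Yan, and Zhang [5] show that receive antennas increase leakage to a curious server, and they optimize linear transceivers. Liang et al. [6] study privacy from channel noise when the BS is trusted. *Like [1], these works analyze particular analog schemes and impose no exact balance.*

*3) Secure Computation on Networks:* We build on key agreement by public discussion [7], [8], secret transmission along disjoint paths [9], and secure computation with an honest majority [10]. Almost-everywhere secure computation [11] gives up on poorly connected parties, as our algorithm does. Ghazi et al. [12] relate the error of private aggregation to domination in a graph of trusted neighbors. In our model no neighbor is trusted, and the graph is produced by the channel. *These results do not quantify the welfare cost of a balance constraint.*

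### B. Contributions and Organization

1) *A characterization for every channel:* Theorem 1 bounds the minimax loss from both sides by one connectivity parameter of the channel. The converse shows that exact clearing reveals the net trade across every small vertex cut. A graph duality then shows that a channel with no cheap partition into well-connected groups has many such cuts.

2) *An exactly clearing algorithm:* Algorithm 1 attains the upper bound with balanced payments and voluntary participation. Its price iteration is that of [2], and its lottery adapts the random selection of [4] to coalitions.

Our results are information-theoretic. We do not optimize the number of channel uses, and we assume that prosumers follow the protocol.

Section II describes the market and Section III the uplink. Section IV gives the main theorem and the algorithm. Section V treats specific channels, and Section VI concludes. Longer proofs are in the appendices.

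## II. Energy Sharing Market

Prosumers $i\in\mathcal I=\{1,\dots,I\}$, $I\ge2$, trade in $m$ slots. The net trade $q_i\in\mathbb R^m$ is positive in the slots where $i$ buys. The private type $\theta_i=(\mathcal Q_i,v_i)$ consists of a feasible set and a value function. Here $v_i(q)$ is the best utility minus cost achievable with net trade $q$, measured relative to not trading. It may couple the slots, as storage does.

**Assumption 1.** The set $\mathcal Q_i\subseteq[-1,1]^m$ is nonempty, compact and convex. If $q\in\mathcal Q_i$ and $q'$ lies coordinatewise between $0$ and $q$, then $q'\in\mathcal Q_i$.

**Assumption 2.** The function $v_i$ is concave, $v_i(0)=0$, and $|v_i(q)-v_i(q')|\le\|q-q'\|_1$.

Thus trades can be curtailed at a bounded marginal cost, and energy and money are normalized. Unlike in [1], capacity limits are part of the private type. In particular, the *null type* $\mathcal Q_i=\{0\}$ is allowed. Our lower bounds use these limits.

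The benchmark is the social optimum
$$
\mathrm{OPT}(\theta)=\max\Big\{\sum_i v_i(q_i):\ q_i\in\mathcal Q_i,\ \sum_i q_i=0\Big\}.
$$
An outcome gives each prosumer a trade $q_i$ and a payment $\pi_i$. It *clears* if $\sum_iq_i=0$ and $\sum_i\pi_i=0$. Its welfare $W$ is $\sum_iv_i(q_i)$ if it clears and $0$ otherwise.

## III. Communication Model and Privacy Leakage

### A. Uplink and Protocols

In each channel use, prosumer $i$ sends $x_i\in\mathbb C$ with $|x_i|^2\le P$, where $P>0$. The $N_r$-antenna BS receives
$$
\mathbf y=\sum_i\mathbf h_ix_i+\mathbf z,\qquad \mathbf z\sim\mathcal{CN}(\mathbf 0,\sigma_z^2\mathbf I),\quad\sigma_z>0,
$$
with fresh noise in each use. The matrix $\mathbf H=[\mathbf h_1,\dots,\mathbf h_I]$ is fixed and public, and it has no zero column. Between uses, the BS may broadcast real numbers without error. Prosumers hear only these broadcasts.

A protocol has a fixed finite number of uses. The transmissions and the outcome of prosumer $i$ are arbitrary functions of $\theta_i$, its private randomness $\omega_i$, and the earlier broadcasts. The BS has randomness $\omega_0$, and all the $\omega$'s are independent.

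The *view* of a coalition $S\subseteq\mathcal I$ consists of $\omega_0$, all received signals, and $(\theta_i,\omega_i)_{i\in S}$.

**Definition 1.** A protocol is *$k$-admissible* if the following hold for all type profiles.

1. Always $q_i\in\mathcal Q_i$ and $\pi_i\le v_i(q_i)$.
2. The outcome clears with probability at least $1-\delta$.
3. For $|S|\le k$ and $j\notin S$, the view of $S$ is $(\epsilon,\delta)$-DP in $\theta_j$. That is, changing $\theta_j$ to $\theta_j'$ gives $\Pr_{\theta}(E)\le e^\epsilon\Pr_{\theta'}(E)+\delta$ for every event $E$ of the view.

Condition 3 is coalition DP [4] with the BS added to every coalition. The minimax loss is
$$
\mathcal L_k(\mathbf H)=\inf_{k\text{-admissible}}\ \sup_\theta\ \big(\mathrm{OPT}(\theta)-\mathbb E_\theta W\big).
$$
Throughout, $0<\epsilon\le1$, $0<\delta\le1/(100I)$, and $\Lambda=\ln(mI/\delta)$. The notation $\tilde\Theta$ hides powers of $\Lambda$.

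### B. Leakage Across a Cut

**Definition 2.** The *channel graph* $\Gamma$ has vertex set $\mathcal I$ and an edge $\{i,j\}$ whenever $\mathbf h_i^{\mathsf H}\mathbf h_j\ne0$. A set $X\subseteq\mathcal I$ is *$k$-inseparable* if, for every $S$ with $|S|\le k$, the set $X\setminus S$ lies in one component of $\Gamma-S$.

Singletons are inseparable, and so are subsets of inseparable sets. The connecting paths may leave $X$.

**Lemma 1.** Partition $\mathcal I$ into $\mathcal A,S,\mathcal B$ with no edge between $\mathcal A$ and $\mathcal B$. For any protocol satisfying condition 2, there is a randomized estimator $\hat Q$, depending only on the view of $S$ and the types in $\mathcal B$, such that for every type profile
$$
\Pr\Big(\hat Q=\sum_{i\in\mathcal A}q_i\Big)\ge1-\delta .
$$

### C. Secrecy from Channel Noise

Conversely, the prosumers in an inseparable group can compute in secret. An *ideal protocol* has a fixed finite number of steps. In each step, a group may call its own trusted mediator, which takes finite-alphabet inputs from the members and returns discrete random outputs, some public and some private.

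**Lemma 2.** Suppose that every group using a mediator is $k$-inseparable and has at least $2k+1$ members. For any $\gamma>0$, the ideal protocol can be run over the uplink with error $\gamma$ in the following sense. For every $|S|\le k$, the joint law of the outcome and the view of $S$ is within total variation $\gamma$ of that of the ideal outcome and a randomized function of the ideal view. This function does not depend on the types outside $S$.

Both lemmas are proved in Appendix A.

## IV. Exact Clearing with Differential Privacy

### A. Main Result

For an integer $k\ge1$, define
$$
n=k+\frac{\sqrt{mk}}{\epsilon},\qquad
\varphi_k(\mathbf H)=\min_{\mathcal P}\sum_{X\in\mathcal P}\min\{|X|,n\},
$$
where $\mathcal P$ ranges over the partitions of $\mathcal I$ into $k$-inseparable groups.

**Theorem 1.** There are absolute constants $C_1,C_2$ such that, under Assumptions 1–2 and the model of Section III-A, every channel $\mathbf H$ and every $k\ge1$ satisfy
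$$
\mathcal L_k(\mathbf H)\le C_1\Lambda^2\,m\,\varphi_k(\mathbf H), \tag{1}
$$
$$
\mathcal L_{15k}(\mathbf H)\ge \frac{m\,\varphi_k(\mathbf H)}{C_2\Lambda}. \tag{2}
$$

Each well-connected group therefore costs about $n$ per slot, however large it is. A prosumer outside the large groups costs about its whole trade.

### B. Algorithm Design

Fix a partition attaining $\varphi_k$. Groups with fewer than $2n$ members do not trade, although they help to relay keys. Let $N$ be the number of remaining groups and $\mathcal J$ their union. Since $n\ge k+1$, Lemma 2 applies to them. If $N=0$, nobody trades.

Let $Z_\eta$ denote fresh integer noise with $\Pr(Z_\eta=z)\propto e^{-\eta|z|}$. Set
$$
K=I^2,\qquad b=\lceil\log_2I\rceil,\qquad L=(2m+1)b,
$$
$$
\eta_1=\frac{\epsilon}{40\sqrt{mK\Lambda}},\qquad
\eta_2=\frac{\epsilon}{40\sqrt{L\Lambda}},\qquad
r=\Big\lceil\frac{3\Lambda+8\sqrt{k\Lambda}}{\eta_2}\Big\rceil,\qquad
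\nu^2=I^2+\frac{2N}{\eta_1^2}.
$$

**Algorithm 1: Exactly Clearing Energy Sharing**

1. *Price iteration.* Start from $\lambda^1=0$ and repeat for $\tau=1,\dots,K$.
   - Each $i\in\mathcal J$ computes the minimum-norm maximizer $q_i^\tau$ of $v_i(q)-\langle\lambda^\tau,q\rangle$ over $\mathcal Q_i$. It rounds each coordinate to $\{-1,0,1\}$, randomly and without bias.
   - For each slot, each group publishes the sum of its rounded values plus $Z_{\eta_1}$. Let $\hat g^\tau$ be the total over the groups.
   - The price $\lambda^{\tau+1}$ is the projection of $\lambda^\tau+\hat g^\tau/(\nu\sqrt K)$ onto $[-1,1]^m$.

   The plan of prosumer $i$ is $\bar q_i=K^{-1}\sum_\tau q_i^\tau$.

2. *Tokens.* Prosumer $i$ forms $2m+1$ numbers in $[0,1]$: its planned purchase and its planned sale in each slot, and
$$
\zeta_i=1+\frac{v_i(\bar q_i)-\|\bar q_i\|_1}{2m}.
$$
It rounds each number down to the form $\sum_{l=1}^b2^{-l}a_l$ with $a_l\in\{0,1\}$, and holds a token worth $2^{-l}$ for each $a_l=1$. A group's tokens for the same number and the same $l$ form a *pool*. Each group has $L$ pools.

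3. *Lottery.* For a pool of $c$ tokens, the mediator sets $V=c+Z_{\eta_2}-2r$ if this is at least $2k$, and $V=0$ otherwise. It publishes $V$ and accepts a uniformly random set of $\min\{V,c\}$ tokens. Each holder is told privately whether its token was accepted. Every prosumer replaces its numbers by the worth of its accepted tokens, so that $\zeta_i$ becomes $\hat\zeta_i$.

4. *Balance.* The published values $V$ give the total purchase and the total sale in each slot. The larger side is scaled down proportionally to equal the smaller. This defines $q_i$.

5. *Settlement.* Put $\pi_i^0=\|q_i\|_1+2m(\hat\zeta_i-1)$. Compute $G=\sum_{i\in\mathcal J}\pi_i^0$ from the published values $V$. If $G\ge0$, prosumer $i$ pays $\pi_i^0-G/|\mathcal J|$. Otherwise all trades and payments are zero.

If a communication error makes a prosumer's outcome violate condition 1, that prosumer outputs $(0,0)$.

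### C. Privacy and Welfare Analysis

The lottery makes each group's totals public and exact. The difference between the true and the published count is absorbed by rejected tokens, of which a coalition sees only a small sample. Write $\beta=2e^{-3\Lambda}$.

**Lemma 3.** The view of any $k$ prosumers in one lottery is $(2\eta_2,2\beta)$-DP with respect to the presence of another prosumer's token. With probability at least $1-\beta$, we have $V\le c$ and at most $3r+2k$ tokens are rejected.

Appendix B proves Lemma 3 and derives (1).

### D. Converse Analysis

Let $n_*=\max\{k+1,\lfloor\sqrt{mk}/(16\epsilon)\rfloor\}$. Since $n_*\ge2$ and $n\le k+16(n_*+1)$, we have $n_*\ge n/25$.

**Definition 3.** A family of disjoint nonempty *clusters* $A\subseteq\mathcal I$, each of size at most $n_*$, is *$k'$-exposed* if every cluster $A$ has a separator $S_A$, disjoint from $A$, such that

- no path in $\Gamma-S_A$ joins $A$ to another cluster, and
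- $|S_A|+\min\{|A|-1,k\}\le k'$.

The *size* of the family is the total number of prosumers in its clusters.

**Lemma 4.** If there is a $k'$-exposed family of size $\psi\ge2$, then $\mathcal L_{k'}(\mathbf H)\ge m\psi/8$.

**Lemma 5.** Every channel graph has a $15k$-exposed family of size at least $\max\{2,\varphi_k/(2100\Lambda)\}$.

These lemmas are proved in Appendices C and D. Together they give (2).

## V. Case Study

The cases below are analytical and keep the assumptions of Theorem 1. Corollaries 1 and 2 use the same coalition size in their upper and lower bounds.

### A. The Worst Channel with $N_r$ Antennas

**Corollary 1.** Over all channels with $N_r$ antennas,
$$
\frac{m}{200}\min\{I,N_rn\}\le\sup_{\mathbf H}\mathcal L_k(\mathbf H)\le2C_1\Lambda^2m\min\{I,N_rn\}.
$$

*Proof.* Vertices from different components of an induced subgraph of $\Gamma$ have orthogonal channel vectors. Every induced subgraph therefore has at most $N_r$ components.

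While some component can be disconnected by deleting at most $k$ vertices, delete them. Each step increases the number of components, so there are fewer than $N_r$ steps. The final components are $k$-inseparable. Treating the deleted vertices as singletons gives $\varphi_k\le kN_r+nN_r\le2N_rn$. Also $\varphi_k\le I$, so (1) gives the upper bound.

For the lower bound, let each $\mathbf h_i$ be a standard basis vector, and spread the prosumers evenly over the antennas. Take one cluster of up to $n_*$ prosumers at each occupied antenna, with empty separators. This family is $k$-exposed and has size $\min\{I,N_rn_*\}$. Apply Lemma 4. ∎

### B. Comparison of Communication Schemes

**Corollary 2.**

(a) Suppose that no two channel vectors are orthogonal, as holds almost surely under Rayleigh fading. Then, for every $N_r$,
$$
\frac m{200}\min\{I,n\}\le\mathcal L_k(\mathbf H)\le C_1\Lambda^2m\min\{I,n\}.
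$$

(b) In a $k$-admissible protocol, a prosumer with at most $k$ neighbors in $\Gamma$ has $\Pr(q_j\ne0)\le5\delta$ for every type profile.

(c) The conclusion of (b) holds for all prosumers, even with $k=0$, if each channel use is publicly assigned to a single prosumer. The same is true if $\sigma_z=0$ and $\mathbf H$ has full column rank.

*Proof.* For (a), $\Gamma$ is complete. Use (1), and use Lemma 4 with one cluster.

For (b), apply Lemma 1 with $\mathcal A=\{j\}$ and $S$ its neighborhood. If $j$ has the null type, then $\Pr(\hat Q\ne0)\le\delta$. By DP, $\Pr(\hat Q\ne0)\le(1+e^\epsilon)\delta$ for any type of $j$. Hence $\Pr(q_j\ne0)\le(2+e)\delta\le5\delta$.

For (c), Lemma 1 holds with $\Gamma$ replaced by the edgeless graph, as noted in Appendix A. ∎

Under exact clearing, superposition therefore separates a loss that is logarithmic in $I$ from essentially no trade. When a fading channel has $N_r\ge I$, channel noise makes the same difference.

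### C. Overlapping Cells

Consider $M$ cells in a row whose antennas are pooled by the platform. Each cell has at least $n$ prosumers heard only by it. Consecutive cells share $o$ further prosumers, each heard by just those two cells. Suppose that two channel vectors are non-orthogonal exactly when the prosumers share a cell.

If $o>k$, then $\mathcal I$ is $k$-inseparable, and the loss is $\tilde\Theta(mn)$.

If $k\ge2$ and $o\le k/4$, the loss is $\tilde\Theta(Mmn)$. For the upper bound, use one group per cell. For the lower bound, apply Lemma 4 with $\lfloor k/2\rfloor$ in place of $k$, $k'=k$, and one cluster per cell. The separator of a cluster consists of the at most $2o$ prosumers that its cell shares.

An overlap of $k+1$ prosumers between neighboring cells thus saves a factor of $M$, up to logarithms.

## VI. Conclusion

We characterized the welfare cost of exactly clearing, differentially private energy sharing by the connectivity of the channel graph. The characterization covers all protocols in the model and is accurate up to logarithmic factors and a factor of 15 in the coalition size.

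Several questions remain. We do not know the best constant in place of 15. Our protocol may need very many channel uses when channels are nearly orthogonal, and the tradeoff at a fixed length is open. The lower bounds concern unconditional privacy and do not apply to computational cryptography. Finally, our payments are balanced and individually rational, but they do not prevent misreporting.

## Appendix A: Proofs of Lemmas 1 and 2

### Proof of Lemma 1

We use independence given the transcript, as in two-party lower bounds [13].

Fix the types and condition on the view of $S$. All broadcasts are then fixed, so each transmission $x_i$ is a function of $\omega_i$. In one channel use, put
$$
\mathbf w=\mathbf y-\sum_{i\in S}\mathbf h_ix_i,\qquad
\mathbf a=\sum_{i\in\mathcal A}\mathbf h_ix_i,\qquad
\mathbf b=\sum_{i\in\mathcal B}\mathbf h_ix_i .
$$
Since $\mathbf a^{\mathsf H}\mathbf b=0$,
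$$
\|\mathbf w-\mathbf a-\mathbf b\|^2=\|\mathbf w-\mathbf a\|^2+\|\mathbf w-\mathbf b\|^2-\|\mathbf w\|^2 .
$$
The likelihood of the received signals therefore factors into a function of $\omega_{\mathcal A}$ and a function of $\omega_{\mathcal B}$. Given the view, these variables are independent. The conditional law of $\omega_{\mathcal B}$ has density proportional to $\prod e^{-\|\mathbf w-\mathbf b\|^2/\sigma_z^2}$ relative to its prior, where the product runs over channel uses. This law does not involve the types in $\mathcal A$.

The estimator draws $\omega'_{\mathcal B}$ from this law, computes the corresponding trades $q_i'$, and returns
$$
\hat Q=-\sum_{i\in S}q_i-\sum_{i\in\mathcal B}q_i' .
$$
Replacing $\omega_{\mathcal B}$ by $\omega'_{\mathcal B}$ preserves the joint law with $\omega_{\mathcal A}$ and the view. Hence $\Pr(\hat Q=\sum_{\mathcal A}q_i)=\Pr(\sum_{\mathcal I}q_i=0)\ge1-\delta$. ∎

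In the first case of Corollary 2(c), one of $\mathbf a,\mathbf b$ is zero in every use, so the proof applies to any partition. In the second case, the BS recovers every $x_i$. Each observation is then a function of one prosumer's type and randomness, given the earlier broadcasts. Successive conditioning keeps the $\omega_i$ independent, each with a law determined by $\theta_i$ and the view. The same estimator applies.

### Proof of Lemma 2

*Step 1: Public announcements.* A prosumer transmits a bit alone, using a long repetition code, and the BS rebroadcasts it. The error probability can be made arbitrarily small. The received signals can be simulated from the bit.

*Step 2: A key on each edge.* Let $\{i,j\}$ be an edge, and choose a unit complex number $u$ that makes $u\,\mathbf h_i^{\mathsf H}\mathbf h_j$ real and negative. The two prosumers send $\sqrt P\,a$ and $\sqrt P\,u\,a'$ for independent uniform signs $a,a'$, while the others are silent. Given $\mathbf y$, the law of $(a,a')$ is proportional to
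$$
\exp(\alpha a+\alpha'a'+Jaa'),\qquad J=2P|\mathbf h_i^{\mathsf H}\mathbf h_j|/\sigma_z^2>0,
$$
where $\alpha,\alpha'$ are functions of $\mathbf y$.

The BS broadcasts $\alpha$ and $\alpha'$. The prosumers keep the trial with probabilities $e^{-\alpha a-|\alpha|}$ and $e^{-\alpha'a'-|\alpha'|}$, and announce their decisions. Both keep it with positive probability. Given this event and $\mathbf y$, the law of $(a,a')$ is proportional to $e^{Jaa'}$. Thus $a$ is uniform and independent of $\mathbf y$ and of $aa'$, and $\Pr(aa'=-1)=p=1/(1+e^{2J})<1/2$.

Now apply Maurer's repeat-code method [7] to $\ell$ kept trials. The prosumers announce $(a_1a_s)_{s\le\ell}$ and $(a_1'a_s')_{s\le\ell}$. They retry unless the lists agree, in which case their key bits are $a_1$ and $a_1'$. The bit $a_1$ is uniform and independent of everything that the other parties see. The two bits differ with probability $p^\ell/(p^\ell+(1-p)^\ell)$.

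Taking $\ell$ large and capping the number of trials gives, in fixed length, any number of key bits with arbitrarily small total error.

*Step 3: Keys inside a group.* Two members of a $k$-inseparable group are either adjacent or, by Menger's theorem, joined by $k+1$ internally disjoint paths. In the latter case, one of them sends an independent random bit along each path, protected on each edge by a one-time pad [9]. Their key is the XOR of these bits. A coalition of size at most $k$ that contains neither of them misses one path and learns nothing about the key. These keys and public announcements give private channels inside each group.

*Step 4: Mediators.* Approximate each mediator's random choices using finitely many fair bits. With private channels, $2k+1$ or more parties can compute any finite randomized function so that the view of any $k$ honest-but-curious parties can be simulated exactly from their own inputs and outputs [10]. This property is preserved under sequential calls [14]. Ciphertexts between honest parties are uniform to the coalition. Choosing all approximation and decoding errors to sum to at most $\gamma$ completes the proof. ∎

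## Appendix B: Proofs of Lemma 3 and the Upper Bound

We use $\operatorname{Var}Z_\eta\le2/\eta^2$ and $\Pr(|Z_\eta|\ge x)\le2e^{-\eta x}$.

### Proof of Lemma 3

We have $|Z_{\eta_2}|<r$ except with probability $\beta$. This gives the second claim.

For privacy, compare pools of $c$ and $c+1$ tokens. The published value $V$ is $\eta_2$-DP. Under either count, except with probability $\beta$, we have $V=0$ or $2k\le V\le c-r$. If $V=0$, nothing more is revealed. Otherwise put $R=c-V\ge r$.

Let the coalition hold $\kappa\le k$ tokens, and write $[x]_s$ for the falling factorial. A given pattern in which $s$ of these tokens are rejected has probability
$$
P_c=\frac{[R]_s[V]_{\kappa-s}}{[c]_\kappa}.
$$
With $p=(R+1)/(c+1)$, it follows that
$$
\frac{P_c}{P_{c+1}}=\frac{R+1-s}{R+1}\cdot\frac{c+1}{c+1-\kappa}
=1-\frac{s-\kappa p}{R+1-\kappa p}.
$$
Since $c\ge2\kappa$, the last denominator is at least $r/2$.

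Under either count, $|\mathbb Es-\kappa p|\le1$. Hoeffding's inequality for sampling without replacement [15] states that $\Pr(|s-\mathbb Es|\ge x)\le2e^{-2x^2/\kappa}$. So, except with probability $\beta$,
$$
|s-\kappa p|\le1+\sqrt{3k\Lambda/2}\le2\sqrt{k\Lambda}.
$$
The ratio is then within $4\sqrt{k\Lambda}/r\le\eta_2/2$ of $1$, and its logarithm has magnitude at most $\eta_2$.

The total log-likelihood ratio is thus at most $2\eta_2$ in magnitude, outside an event of probability $2\beta$ under either count. This implies $(2\eta_2,2\beta)$-DP. ∎

### Proof of (1)

If $N=0$, the loss is at most $mI\le2m\varphi_k$. Assume $N\ge1$. We first analyze the ideal protocol.

*Step 1: Privacy.* Given the public history, the inputs of prosumers other than $j$ do not depend on $\theta_j$. Only the releases of the group of $j$ therefore matter. The price iteration has $mK$ such releases, each $2\eta_1$-DP. They are followed by $L$ lotteries, each covered by Lemma 3. Everything else is post-processing.

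Advanced composition [16] states that $T$ adaptive $(\epsilon',\delta')$-DP steps are together
$$
\big(\epsilon'\sqrt{2T\ln(1/\beta)}+T\epsilon'(e^{\epsilon'}-1),\ T\delta'+\beta\big)\text{-DP}.
$$
In both stages $\epsilon'=\epsilon/(20\sqrt{T\Lambda})$, so each stage costs at most $\epsilon/2$. The additive terms total $(2L+2)\beta\le\delta/2$.

*Step 2: Participation and clearing.* The trade $q_i$ lies coordinatewise between $0$ and $\bar q_i\in\mathcal Q_i$. It is therefore feasible, and $\|\bar q_i\|_1-\|q_i\|_1=\|\bar q_i-q_i\|_1$. Hence
$$
\pi_i^0=v_i(\bar q_i)-\|\bar q_i-q_i\|_1-2m(\zeta_i-\hat\zeta_i)\le v_i(q_i). \tag{B.1}
$$
This gives condition 1.

Let $\mathcal E$ be the event that the second claim of Lemma 3 holds in all pools. Its complement has probability at most $NL\beta\le\delta/2$. On $\mathcal E$ the published totals are correct, and the outcome clears.

*Step 3: Excluded prosumers.* Start from an optimal allocation, remove the trades outside $\mathcal J$, and curtail the remaining trades to restore balance. Each of the two operations loses at most $m|\mathcal I\setminus\mathcal J|\le2m\varphi_k$. The optimum on $\mathcal J$ therefore satisfies $\mathrm{OPT}_{\mathcal J}\ge\mathrm{OPT}-4m\varphi_k$.

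*Step 4: Price iteration.* This step follows [2]. Put
$$
g^\tau=\sum_{i\in\mathcal J}q_i^\tau,\qquad
\bar g=\sum_{i\in\mathcal J}\bar q_i,\qquad
F=\sum_{i\in\mathcal J}v_i(\bar q_i)-\|\bar g\|_1 .
$$
The best responses satisfy $\sum_iv_i(q_i^\tau)-\langle\lambda^\tau,g^\tau\rangle\ge\mathrm{OPT}_{\mathcal J}$. With $\lambda=\operatorname{sign}(\bar g)$, concavity gives
$$
F\ge\mathrm{OPT}_{\mathcal J}-\frac1K\sum_\tau\langle g^\tau,\lambda-\lambda^\tau\rangle .
$$
Given the past, $\hat g^\tau$ has mean $g^\tau$, and each of its coordinates has second moment at most $\nu^2$. Nonexpansiveness of the projection gives, for all $\lambda\in[-1,1]^m$ simultaneously,
$$
\sum_\tau\langle\hat g^\tau,\lambda-\lambda^\tau\rangle\le\frac{m\nu\sqrt K}2+\frac1{2\nu\sqrt K}\sum_\tau\|\hat g^\tau\|^2 .
$$
The right side has mean at most $m\nu\sqrt K$. The martingale differences $\xi^\tau=\hat g^\tau-g^\tau$ satisfy $\mathbb E\langle\xi^\tau,\lambda^\tau\rangle=0$ and $\mathbb E\|\sum_\tau\xi^\tau\|_1\le m\nu\sqrt K$. Consequently,
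$$
\mathbb EF\ge\mathrm{OPT}_{\mathcal J}-\frac{2m\nu}{\sqrt K},\qquad
\frac\nu{\sqrt K}\le1+\frac{40\sqrt{2Nm\Lambda}}\epsilon .
$$

*Step 5: Rationing.* On $\mathcal E$, rounding and the lotteries reduce each of the $2m+1$ community totals by at most $D=1+N(3r+2k)$. The imbalance after the lotteries is thus at most $\|\bar g\|_1+2mD$ in $\ell_1$ norm, and scaling removes exactly that imbalance. Therefore
$$
\sum_i\|\bar q_i-q_i\|_1\le\|\bar g\|_1+4mD .
$$
By (B.1), $G\ge F-6mD$. Moreover, $W\ge G$ whether or not the market is cancelled. Since $W\ge0$ and $F\le mI$ always hold,
$$
\mathbb EW\ge\mathbb EF-6mD-mI\delta .
$$

We have $r=O(\Lambda^2\sqrt{mk}/\epsilon)$ and $Nn\le\varphi_k$. Steps 3–5 thus bound the loss by $O(\Lambda^2m\varphi_k)$.

Finally, apply Lemma 2 with $\gamma=\delta/10$. This adds at most $(1+e)\gamma$ to the additive privacy term, $\gamma$ to the probability of not clearing, and $\gamma mI$ to the loss. The resulting protocol is $k$-admissible and satisfies (1). ∎

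## Appendix C: Proof of Lemma 4

Give the null type to every prosumer outside the clusters. For each prosumer $i$ in a cluster, draw $s_i\in\{\pm1\}^m$ uniformly and independently, and set
$$
\mathcal Q_i=\{q:0\le s_{it}q_t\le1\text{ for all }t\},\qquad v_i(q)=\sum_{t:\,s_{it}=1}q_t .
$$
In each slot, the optimum is the smaller of the numbers of buyers and sellers. A sum of $\psi\ge2$ random signs has mean absolute value at most $\psi/2$, so $\mathbb E\,\mathrm{OPT}\ge m\psi/4$. Also $W\le\frac12\sum_i\langle s_i,q_i\rangle$. It therefore suffices to prove
$$
\mathbb E\langle s_j,q_j\rangle\le m/4 \tag{C.1}
$$
for each member $j$ of each cluster $A$.

Put $a=|A|$. Apply Lemma 1 with separator $S_A$, taking $\mathcal A$ to be the union of the components of $\Gamma-S_A$ that meet $A$. All prosumers in $\mathcal A\setminus A$ are null. We obtain an estimator $\hat Q$ that does not use $\theta_j$ and equals $\sum_{i\in A}q_i$ with probability at least $1-\delta$. Clip it to $[-a,a]^m$.

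*Case 1: $a\le k+1$.* The coalition $S_A\cup(A\setminus\{j\})$ recovers $q_j$ with probability at least $1-\delta$. Comparing with the null type, as in Corollary 2(b), gives $\Pr(q_j\ne0)\le5\delta$. This implies (C.1).

*Case 2: $k+1<a\le\sqrt{mk}/(16\epsilon)$.* Choose a uniformly random $k$-subset $T$ of $A\setminus\{j\}$. The coalition $S_A\cup T$ computes
$$
\hat q=\hat Q-\frac{a-1}k\sum_{i\in T}q_i .
$$
If $\hat Q$ is replaced by the true sum, this estimator has conditional mean $q_j$ over $T$, and variance at most $a^2/k$ in each coordinate. The coordinates of $\hat q$ are always bounded by $2a$. Accounting for the event that $\hat Q$ is wrong gives
$$
\mathbb E\langle s_j,q_j\rangle\le\mathbb E\langle s_j,\hat q\rangle+2am\delta,\qquad
\mathbb E\|\hat q\|^2\le m\Big(1+\frac{a^2}k+4a^2\delta\Big)\le\frac{3ma^2}k .
$$

We now use a correlation test of the fingerprinting type [17]. Let $\hat q'$ be the same estimator in a run where $s_j$ is replaced by an independent copy. Put $\Xi=\langle s_j,\hat q\rangle$ and $\Xi'=\langle s_j,\hat q'\rangle$. Then $\mathbb E\Xi'=0$ and $\mathbb E\Xi'^2=\mathbb E\|\hat q\|^2$.

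Condition on $T$ and on all signs, apply DP to the positive and negative parts, and average. Both variables are bounded by $2am$, so
$$
\mathbb E\Xi^+\le e^\epsilon\,\mathbb E\Xi'^+ +2am\delta,\qquad
\mathbb E\Xi^-\ge e^{-\epsilon}\,\mathbb E\Xi'^- -2am\delta .
$$
Hence $\mathbb E\Xi\le\sinh(\epsilon)\,\mathbb E|\Xi'|+4am\delta$. Since $\sinh\epsilon\le1.2\epsilon$ and $a\delta\le1/100$,
$$
\mathbb E\langle s_j,q_j\rangle\le2.1\,\epsilon a\sqrt{m/k}+6am\delta\le\Big(\frac{2.1}{16}+0.06\Big)m<\frac m4 .
$$

Both coalitions have at most $k'$ members. Thus $\mathbb EW\le m\psi/8$, and some type profile has loss at least $m\psi/8$. ∎

## Appendix D: Proof of Lemma 5

We use two published results. A *$k$-block* is a maximal $k$-inseparable set with more than $k$ vertices. In a tree-decomposition, an *adhesion set* is the intersection of two adjacent bags.

**Fact 1** [18]. Every finite graph has a tree-decomposition whose adhesion sets have size at most $k$, and in which the $k$-blocks lie in pairwise distinct bags.

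**Fact 2** (Mader; [19, Theorem 1.4.3]). Every graph of average degree $d\ge4k$ has a $(k+1)$-connected subgraph with more than $d/2-k$ edges per vertex.

Any two prosumers form a $k$-exposed family with one cluster and an empty separator. It remains to attain the size $\varphi_k/(2100\Lambda)$.

*Step 1: A maximal grouping.* Choose a family $\mathcal X$ of disjoint $k$-inseparable sets, each of size at least $4k$. Let it cover as many vertices as possible and, subject to that, have as few members as possible. Let $Y$ be the set of uncovered vertices. This choice has three consequences.

- (P1) No $k$-inseparable subset of $Y$ has $4k$ or more vertices.
- (P2) A vertex of $Y$ has at most $k$ neighbors in each $X\in\mathcal X$. Otherwise it could be added to $X$.
- (P3) Distinct members of $\mathcal X$ lie in distinct $k$-blocks. Otherwise they could be merged.

Put $w(X)=\min\{|X|,n\}\ge k$ and $w=\sum_{X\in\mathcal X}w(X)$. Treating the vertices of $Y$ as singletons gives
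$$
\varphi_k\le|Y|+w. \tag{D.1}
$$

*Step 2: A tree for any subfamily.* Let $\mathcal X'\subseteq\mathcal X$ be nonempty. By Fact 1 and (P3), its members lie in distinct bags. Partition the decomposition tree into subtrees that each contain exactly one of these bags, and contract the subtrees. The result is a tree-decomposition with one bag $B_X\supseteq X$ for each $X\in\mathcal X'$. It has $|\mathcal X'|-1$ adhesion sets, each of size at most $k$.

Let $S_X$ be the union of the adhesion sets at $B_X$. A vertex of $B_X\setminus S_X$ lies in no other bag, so all its neighbors lie in $B_X$. Hence $S_X$ separates $X\setminus S_X$ from the other members of $\mathcal X'$.

*Step 3: Exposing the groups.* If $\mathcal X$ is nonempty, divide it into at most $1+\log_2I\le\Lambda$ classes, within each of which the weights differ by a factor of at most 2. Let $\mathcal X'$ be the class of largest total weight.

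At least half the nodes of the tree from Step 2 have degree at most 3. These nodes carry at least a quarter of the weight of $\mathcal X'$, and they satisfy $|S_X|\le3k$. For each of them, choose a cluster in $X\setminus S_X$ of size
$$
\min\{|X|-3k,\,n_*\}\ge w(X)/25 .
$$
With the separators $S_X$, these clusters form a $4k$-exposed family of size at least $w/(100\Lambda)$.

If $|Y|\le20k|\mathcal X|$, then (D.1) gives $\varphi_k\le21w$, and the lemma follows.

*Step 4: Exposing the uncovered vertices.* Suppose that $|Y|>20k|\mathcal X|$. Apply Step 2 to all of $\mathcal X$, and let $U$ be the union of the adhesion sets. If $\mathcal X$ is empty, let $U$ be empty. In both cases $|U|\le|Y|/20$.

Let $\Gamma'$ be the graph on $Y\cup U$ formed by those edges of $\Gamma$ that have an end in $Y$. We claim that its average degree is less than $10k$. Otherwise Fact 2 gives a $(k+1)$-connected subgraph with more than $4k$ edges per vertex. Every edge of this subgraph has an end in $Y$, so it has more than $4k$ vertices in $Y$. Those vertices form a $k$-inseparable set, contradicting (P1).

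The degrees in $\Gamma'$ therefore sum to less than $10.5k|Y|$. Fewer than $3|Y|/4$ vertices have degree at least $14k$ in $\Gamma'$. So at least $|Y|/5$ vertices of $Y\setminus U$ have degree less than $14k$ in $\Gamma'$.

Let $y$ be one of them. If $\mathcal X$ is empty, then $\Gamma'=\Gamma$. Otherwise $y$ lies in a single bag $B_X$, which contains all its neighbors. A vertex of $B_X$ that belongs to another member of $\mathcal X$ lies in two bags, and hence in $U$. Thus the neighbors of $y$ outside $Y\cup U$ belong to $X$, and by (P2) there are at most $k$ of them. In both cases, $y$ has fewer than $15k$ neighbors in $\Gamma$.

Take these vertices as singleton clusters, with their neighborhoods as separators. They form a $15k$-exposed family of size at least $|Y|/5$. By (D.1), the larger of the families from Steps 3 and 4 has size at least $\varphi_k/(5+100\Lambda)\ge\varphi_k/(2100\Lambda)$. ∎
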